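# The logarithmic threshold for existence and regularization in pseudo-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The existence theorem used by Giannessi and Khan (2000) requires a one-sided bound on a pseudo-monotone operator, and their regularization theorems require monotonicity. We ask whether pseudo-monotonicity alone suffices for mixed variational inequalities with a fixed constraint set. It does not. In every infinite-dimensional reflexive Banach space there is a continuous coercive operator of class $(S)_+$ for which the inequality with a logarithmic barrier has no solution. For proper, convex, lower semicontinuous functionals with bounded domain, we characterize those for which, with every pseudo-monotone operator, all weak limit points of Browder–Tikhonov regularization are solutions. For a class of barrier functionals and a class of integral functionals we also characterize existence. In both classes the critical growth is logarithmic.

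**Keywords:** variational inequalities, pseudo-monotone operators, Kenmochi's condition, regularization, logarithmic barrier, non-existence.

## 1. Introduction

Let $B$ be a real reflexive Banach space with dual $B^*$ and pairing $\langle\cdot,\cdot\rangle$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A functional $\varphi:B\to\mathbb R\cup\{+\infty\}$ is called *admissible* if it is proper, convex and lower semicontinuous (l.s.c.) and $\operatorname{dom}\varphi$ is bounded. Given $\mathcal F:B\rightrightarrows B^*$ and $f\in B^*$, we study the problem: find $y\in\operatorname{dom}\varphi$ and $F\in\mathcal F(y)$ such that

$$\langle F-f,x-y\rangle\ge\varphi(y)-\varphi(x),\qquad\forall x\in B.\tag{1}$$

A closed convex constraint set $C$ is included by adding its indicator $I_C$ to $\varphi$. Thus (1) is the quasi-variational inequality of Giannessi and Khan (2000), cited below as GK, with a constant constraint map.

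The existence theorem in GK (their Theorem 3.1, due to Kenmochi, 1974) applies to pseudo-monotone operators that satisfy the following condition.

**(PM4)** For every $x_0\in B$ and every bounded $M\subset B$, the numbers $\langle F,x-x_0\rangle$, with $x\in M$ and $F\in\mathcal F(x)$, are bounded below.

The regularization theorems in GK (their Theorems 4.1–4.3) concern maximal monotone operators defined on all of $B$. These are pseudo-monotone and satisfy (PM4). When $\varphi$ is the indicator of a bounded closed convex set, existence needs no such bound (Browder and Hess, 1972). One may therefore hope that pseudo-monotonicity is enough throughout.

We show that this is false, and that the obstruction is a growth property of $\varphi$. Consider two properties of an admissible functional.

**(E)** Problem (1) is solvable for every pseudo-monotone $\mathcal F$ and every $f$.

**(R)** For every pseudo-monotone $\mathcal F$ and every $f$, every weak limit point of a sequence of regularized solutions (see Section 4) solves (1).

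Call a sequence in $\operatorname{dom}\varphi$ *logarithmic* if it converges weakly to a point $z$, stays away from $z$ in norm, and $\varphi$ increases by at least a fixed amount when its terms are moved halfway to $z$. A *logarithmic path* is the continuous analogue. For every admissible $\varphi$ we prove

$$\text{logarithmic path}\ \Longrightarrow\ \text{(E) fails}\ \Longrightarrow\ \text{logarithmic sequence}\ \Longleftrightarrow\ \text{(R) fails}.\tag{2}$$

The operators that witness the failures are single-valued, continuous, coercive and of class $(S)_+$.

**Special cases:**

**(A)** Let $\varphi=b\circ q$ be a barrier for a constraint $q\ge0$. Here $q$ is continuous and concave, $\{q>0\}$ is nonempty and bounded, and $b$ is convex and nonincreasing with $b(0+)=+\infty$. Suppose that some zero of $q$ is the weak, but not the strong, limit of a sequence in $\{q\ge0\}$. Then

$$\text{(E)}\iff\liminf_{t\downarrow0}t|b'(t)|=0,\qquad\text{(R)}\iff\lim_{t\downarrow0}t|b'(t)|=0.$$

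If there is no such zero, both properties hold.

**(B)** Let $\varphi(u)=\int_\Xi j(u)$ on $L^p(\Xi)$, where $1<p<\infty$, $\Xi\subset\mathbb R^N$ is bounded and open, and $j$ is convex and l.s.c. with $\overline{\operatorname{dom}j}=[0,1]$. Then (E) and (R) are equivalent. They hold exactly when $t(1-t)j'(t)\to0$ at both ends of the interval.

**(C)** Let $\varphi$ be the restriction to the unit ball of a convex l.s.c. functional whose domain is a non-closed linear subspace, such as the Dirichlet integral on $L^2$. Then (E) and (R) both fail.

The earlier results known to us give sufficient conditions. Brezis (1968), Le (2011) and Kanzow and Steck (2019) prove existence for bounded pseudo-monotone operators, the last of these for quasi-variational inequalities. Brezis, Nirenberg and Stampacchia (1972) allow unbounded operators when $\varphi$ is finite on a closed convex constraint set. Asfaw and Kartsatos (2014) extend results of Kenmochi and of Browder and Hess to further unbounded perturbations of maximal monotone operators, under additional hypotheses. Bianchi, Kassay and Pini (2021) regularize pseudo-monotone inequalities on a closed convex set, without a functional. We know of no earlier example showing that Kenmochi's theorem fails without (PM4), and of no earlier necessary and sufficient condition on $\varphi$.

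Our Galerkin argument is that of Browder and Hess. The counterexample adapts the device of Klee (1955), who obtained fixed-point-free maps by shifting along a closed ray. The absence of logarithmic sequences is a derivative-free relative of the quasimonotonicity of Calvert and Webb (1971).

For general $\varphi$, statement (2) characterizes (R), but it only places (E) between two conditions. Case (A) shows that the second implication cannot be reversed. We do not know whether the first one can.

Section 2 collects definitions and two known theorems. Section 3 treats existence and non-existence, and Section 4 treats regularization.

## 2. Preliminaries

As in GK, we renorm $B$ so that $B$ and $B^*$ are locally uniformly convex. The duality map $J=\nabla\frac12\|\cdot\|^2$ is then single-valued, continuous and homogeneous, with $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$.

**DEFINITION 2.1** *An operator $\mathcal F:B\rightrightarrows B^*$ is pseudo-monotone if it has the following properties.*

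*(PM1) Its values are nonempty, bounded, closed and convex.*

*(PM2) If $u_n\rightharpoonup u$, $F_n\in\mathcal F(u_n)$ and $\limsup\langle F_n,u_n-u\rangle\le0$, then for each $x\in B$ there is $F(x)\in\mathcal F(u)$ with $\liminf\langle F_n,u_n-x\rangle\ge\langle F(x),u-x\rangle$.*

*(PM3) Its restriction to each finite-dimensional subspace is upper semicontinuous into $B^*$ with the weak topology.*

**DEFINITION 2.2** *A map $F:B\to B^*$ is of class $(S)_+$ if $u_n\rightharpoonup u$ and $\limsup\langle F(u_n),u_n-u\rangle\le0$ imply $u_n\to u$. It is coercive if, for every $x_0\in B$, $\langle F(x),x-x_0\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$.*

A continuous map of class $(S)_+$ is clearly pseudo-monotone. The map $J$ is of class $(S)_+$ (see Zeidler, 1990). A sum of two pseudo-monotone operators is pseudo-monotone (Browder and Hess, 1972).

**DEFINITION 2.3** *Let $\varphi$ be proper, convex and l.s.c. A sequence $y_n\in\operatorname{dom}\varphi$ is logarithmic, with limit $z$, if*

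$$y_n\rightharpoonup z,\qquad\liminf\|y_n-z\|>0,\qquad\liminf\Big[\varphi\Big(\frac{z+y_n}2\Big)-\varphi(y_n)\Big]>0.\tag{3}$$

*A logarithmic path is a continuous map $y:[0,\infty)\to\operatorname{dom}\varphi$ such that $\varphi\circ y$ is continuous and (3) holds for $y(s)$ as $s\to\infty$. The value $+\infty$ is allowed in the bracket.*

**REMARK 2.1** The limit $z$ lies in $\overline{\operatorname{dom}\varphi}$, and $\varphi(z)=+\infty$. Indeed, if $\varphi(z)$ were finite, the bracket would be at most $\frac12(\varphi(z)-\varphi(y_n))$, whose upper limit is nonpositive by weak lower semicontinuity. It follows that $\varphi(y_n)\to\infty$. In particular, a functional with closed domain has no logarithmic sequence.

**DEFINITION 2.4** *A point $z$ of a set $D\subset B$ is a point of continuity of $D$ if every sequence in $D$ that converges weakly to $z$ converges strongly.*

We shall use two known theorems. The first is in Browder and Hess (1972). The second is Proposition 3.3 of GK, and it also follows from the minimax theorem.

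**THEOREM 2.1** *Every point of the weak closure of a bounded set $S\subset B$ is the weak limit of a sequence in $S$.*

**THEOREM 2.2** *Let $C^*\subset B^*$ be nonempty, bounded, closed and convex, let $\varphi$ be proper, convex and l.s.c., and let $u\in\operatorname{dom}\varphi$. Suppose that for each $x\in\operatorname{dom}\varphi$ some $F\in C^*$ satisfies $\langle F,x-u\rangle\ge\varphi(u)-\varphi(x)$. Then a single $F\in C^*$ satisfies this inequality for all $x$.*

## 3. Auxiliary results and existence theorems

Since $\mathcal F-f$ is pseudo-monotone whenever $\mathcal F$ is, we take $f=0$ in this section.

**PROPOSITION 3.1** *Let $\mathcal F$ be pseudo-monotone, $u_n\to u$ and $F_n\in\mathcal F(u_n)$. Then $\limsup\langle F_n,u_n-u\rangle\le0$.*

*Proof.* Suppose that $\langle F_n,u_n-u\rangle\ge c>0$ along a subsequence. Put $d_n=\|u_n-u\|$ and $h_n=(u_n-u)/d_n$. By (PM1) and (PM3), the map

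$$t\mapsto\{\langle G,h_n\rangle:G\in\mathcal F(u+th_n)\},\qquad 0\le t\le d_n,$$

is upper semicontinuous and its values are nonempty intervals. Hence the union of its values is an interval. This union contains a number not exceeding $\sup\{\|G\|:G\in\mathcal F(u)\}$ and a number not less than $c/d_n$.

For large $n$ there are therefore $t_n\in[0,d_n]$ and $G_n\in\mathcal F(v_n)$, where $v_n=u+t_nh_n$, with $\langle G_n,h_n\rangle=d_n^{-1/2}$. We have $v_n\to u$ and $\langle G_n,v_n-u\rangle=t_nd_n^{-1/2}\to0$. By (PM2), the sequence $\langle G_n,u-x\rangle$ is bounded below for every $x\in B$. The uniform boundedness principle shows that $(G_n)$ is bounded, which contradicts $\|G_n\|\ge d_n^{-1/2}$. ∎

**PROPOSITION 3.2** *Let $\mathcal F$ be pseudo-monotone and let $\varphi$ be admissible, with no logarithmic sequence. Let $x,u_n\in\operatorname{dom}\varphi$, $u_n\rightharpoonup u$, $F_n\in\mathcal F(u_n)$ and $\eta_n\to0$. Assume that*

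$$\langle F_n,u_n-v\rangle+\varphi(u_n)-\varphi(v)\le\eta_n\qquad\text{for }v=x\text{ and }v=\tfrac12(u+u_n).\tag{4}$$

*Then $u\in\operatorname{dom}\varphi$, and there is $F\in\mathcal F(u)$ with $\langle F,x-u\rangle\ge\varphi(u)-\varphi(x)$.*

*Proof.* We claim that $\limsup\langle F_n,u_n-u\rangle\le0$ along a subsequence. If a subsequence converges strongly, this is Proposition 3.1. Otherwise $\liminf\|u_n-u\|>0$. The second choice of $v$ in (4) gives

$$\tfrac12\langle F_n,u_n-u\rangle\le\eta_n+\varphi\big(\tfrac12(u+u_n)\big)-\varphi(u_n).$$

The right-hand side has nonpositive lower limit, because $(u_n)$ is not logarithmic. This proves the claim.

Along this subsequence, (PM2) and the first choice of $v$ yield $F\in\mathcal F(u)$ with

$$\langle F,u-x\rangle\le\liminf\langle F_n,u_n-x\rangle\le\varphi(x)-\liminf\varphi(u_n)\le\varphi(x)-\varphi(u).$$

Both assertions follow. ∎

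**THEOREM 3.1** *An admissible functional with no logarithmic sequence has property (E).*

*Proof.* Fix $x_0\in\operatorname{dom}\varphi$. Let $M\ni x_0$ be a finite-dimensional subspace, and identify $M$ with $M^*$ by a Euclidean structure. The set $D_M=\overline{M\cap\operatorname{dom}\varphi}$ is compact and convex. The restriction $\mathcal F_M:M\rightrightarrows M^*$ of $\mathcal F$ is upper semicontinuous with nonempty compact convex values, so it maps $D_M$ into a closed ball $Q$.

Apply Kakutani's theorem on $D_M\times Q$ to the map

$$(u,g)\mapsto\{\operatorname{prox}_{\varphi|M}(u-g)\}\times\mathcal F_M(u).$$

A fixed point provides $u_M\in M\cap\operatorname{dom}\varphi$ and $F_M\in\mathcal F(u_M)$ with

$$\langle F_M,v-u_M\rangle\ge\varphi(u_M)-\varphi(v),\qquad\forall v\in M.$$

The weak closures of the sets $\{u_N:N\supset M\}$ are weakly compact and have the finite intersection property. Let $u$ belong to all of them.

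Given $x\in\operatorname{dom}\varphi$, choose $M$ containing $x_0$, $x$ and $u$. By Theorem 2.1 there are $N_n\supset M$ with $u_{N_n}\rightharpoonup u$. Both $x$ and $\frac12(u+u_{N_n})$ lie in $N_n$, so (4) holds with $\eta_n=0$. Proposition 3.2 applies for every such $x$, and Theorem 2.2 shows that $u$ solves (1). ∎

**REMARK 3.1** The proof shows what (PM4) is for. Under (PM4), inequality (4) with $v=x$ bounds $\varphi(u_n)$ from above. By Remark 2.1, the approximate solutions then cannot form a logarithmic sequence.

We now come to the main construction.

**THEOREM 3.2** *Let $\varphi$ be proper, convex and l.s.c., with a logarithmic path $y$. There are a constant $c>0$, a continuous coercive map $F:B\to B^*$ of class $(S)_+$, and a map $V$ from $B$ into the range of $y$, such that*

$$\langle F(u),u-V(u)\rangle+\varphi(u)-\varphi(V(u))>c,\qquad\forall u\in B.\tag{5}$$

*In particular, (1) has no solution for $\mathcal F=F$ and $f=0$.*

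*Proof.* After a translation, the limit of the path is $0$. The path is bounded, by the uniform boundedness principle. After discarding an initial piece, there are $\delta,\rho,c>0$ with

$$4\delta\le\|y(s)\|\le\rho,\qquad\varphi(y(s)/2)\ge\varphi(y(s))+2c,\qquad\forall s\ge0.$$

By convexity,

$$\varphi(\theta y(s))\ge\varphi(y(s))+2c,\qquad 0<\theta\le\tfrac12,\quad s\ge0.\tag{6}$$

*Step 1: the map $V$.* For $k\ge1$ define the compact set

$$A_k=\{\theta y(s):\tfrac12\le\theta\le1,\ k-1\le s\le k\},$$

and put

$$\sigma_k(u)=(k+1)\max\{0,\,1-k\operatorname{dist}(u,A_k)/\delta\},\qquad\sigma=\sup_k\sigma_k.$$

If $\sigma_k(u)>0$, then $\|u\|\ge\delta$. If $\sigma_{k_n}(u_n)>0$ and $k_n\to\infty$, then $u_n\rightharpoonup0$, so $(u_n)$ has no strongly convergent subsequence. The family $(\sigma_k)$ is thus locally finite, and $\sigma$ is finite and continuous. Moreover,

$$\sigma(u)>0\ \Longrightarrow\ \|u\|\ge\delta,\qquad\qquad\sigma(u_n)\to\infty\ \Longrightarrow\ u_n\rightharpoonup0.\tag{7}$$

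Set $V(u)=y(\sigma(u))$. Both $V$ and $\varphi\circ V$ are continuous, and

$$u\ne\theta V(u),\qquad\forall u\in B,\quad\tfrac12\le\theta\le1.\tag{8}$$

Indeed, choose $k$ with $\sigma(u)\in[k-1,k]$. Equality in (8) would give $u\in A_k$, and hence $\sigma(u)\ge k+1$.

*Step 2: local choices.* Put $p=c\delta/(2\rho)$. For each $a\in B$ we find $\alpha\ge1$ and a point $w$ of the segment $[0,V(a)]$ such that $G_a(u)=\alpha J(u-w)$ satisfies, at $u=a$,

$$\langle G_a(u),u-V(u)\rangle+\varphi(u)-\varphi(V(u))>c\tag{9}$$

and, if $\sigma(a)\ge1$, also

$$\langle G_a(u),u\rangle>p.\tag{10}$$

There are three cases.

(i) Let $\sigma(a)<1$. Take $w=V(a)$, which differs from $a$ by (8). Then (9) holds at $a$ for large $\alpha$.

(ii) Let $\sigma(a)\ge1$ and $a\notin[0,V(a)]$. Take for $w$ the point of this segment nearest to $a$. For every $v$ in the segment we have $\langle J(a-w),w-v\rangle\ge0$, and hence

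$$\langle J(a-w),a-v\rangle\ge\|a-w\|^2>0.$$

With $v=V(a)$ and $v=0$, this gives (9) and (10) at $a$ for large $\alpha$.

(iii) Let $\sigma(a)\ge1$ and $a=\theta V(a)$ with $\theta\in[0,1]$. By (7) and (8), $\delta/\rho\le\theta<\frac12$. Choose $\alpha\ge1$ and $\kappa\in(0,1]$ with $\alpha\kappa\|a\|^2=2p$, and take $w=(1-\kappa)a$. Then $\langle G_a(a),a\rangle=2p$, and

$$\langle G_a(a),a-V(a)\rangle=-2p\,(1/\theta-1)>-2p\rho/\delta=-c.$$

Together with (6), this gives (9) at $a$.

*Step 3: the map $F$.* The left-hand sides of (9) and (10) are l.s.c. in $u$. So the inequalities obtained at $a$ persist on an open neighbourhood $U_a$, which we shrink so that $|\sigma-\sigma(a)|<1$ on it. Let $(\chi_i)$ be a locally finite continuous partition of unity on $B$, with $\chi_i$ supported in $U_{a_i}$. Define

$$F(u)=\sum_i\chi_i(u)G_{a_i}(u)=\sum_i\chi_i(u)\,\alpha_i\,J(u-w_i).$$

This map is continuous, and (5) follows from (9). If $\sigma(u)\ge2$, then $\sigma(a_i)>1$ whenever $\chi_i(u)>0$. Thus (10) gives

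$$\sigma(u)\ge2\ \Longrightarrow\ \langle F(u),u\rangle>p.\tag{11}$$

We have $\|w_i\|\le\rho$ and $\sum_i\chi_i\alpha_i\ge1$. Hence, for $\|u\|\ge2\rho+\|x_0\|$,

$$\langle F(u),u-x_0\rangle\ge(\|u\|-\rho)(\|u\|-2\rho-\|x_0\|),$$

and $F$ is coercive.

*Step 4: the class $(S)_+$.* Let $u_n\rightharpoonup u$ and $\limsup\langle F(u_n),u_n-u\rangle\le0$. It suffices to find a subsequence converging strongly to $u$, since the argument applies equally to every subsequence.

If $\sigma(u_n)\to\infty$ along a subsequence, then $u=0$ by (7), and (11) gives a contradiction. So $\sigma(u_n)\le L$ for some $L$. Every $w_i$ with $\chi_i(u_n)>0$ then belongs to the compact set

$$\{\theta y(s):0\le\theta\le1,\ 0\le s\le L+1\}.$$

Since $\sum_i\chi_i\alpha_i\ge1$, one of these points, say $\bar w_n$, satisfies

$$\langle J(u_n-\bar w_n),u_n-u\rangle\le\max\{0,\langle F(u_n),u_n-u\rangle\}.$$

Pass to a subsequence with $\bar w_n\to\bar w$. Then $x_n=u_n-\bar w_n$ converges weakly to $x=u-\bar w$, and $\limsup\langle Jx_n,x_n-x\rangle\le0$. Since $J$ is of class $(S)_+$, we get $x_n\to x$, and so $u_n\to u$. ∎

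**REMARK 3.2** In a separable Hilbert space the maps $G_a$ are affine and the partition of unity can be chosen smooth. The map $F$ is then of class $C^\infty$.

To apply Theorem 3.2 we need a supply of paths.

**PROPOSITION 3.3** *Let $v_n\rightharpoonup z$ and $\inf\|v_n-z\|>0$. The polygonal path $v(s)$ through a suitable subsequence satisfies $v(s)\rightharpoonup z$ and $\inf\|v(s)-z\|>0$.*

*Proof.* Let $z=0$ and $\|v_n\|\ge4\delta>0$. Choose the subsequence so that $|\langle Jv_n,v_{n+1}\rangle|\le\delta\|v_n\|$. Let $x=(1-t)v_n+tv_{n+1}$ with $0\le t\le1$. Pairing $x$ with $Jv_n$ gives $(1-t)\|v_n\|\le\|x\|+\delta$, and therefore $t\|v_{n+1}\|\le2\|x\|+\delta$. Adding these inequalities gives $4\delta\le3\|x\|+2\delta$. The weak convergence is clear. ∎

**COROLLARY 3.1** *Let $\dim B=\infty$, let $C$ be the closed unit ball, and let $0\ne\ell\in B^*$. Put $\varphi_\ell(x)=-\log\langle\ell,x\rangle$ if $\langle\ell,x\rangle>0$, and $\varphi_\ell(x)=+\infty$ otherwise. There is a continuous coercive map $F$ of class $(S)_+$ for which (1), with $f=0$, has no solution for $\varphi=\varphi_\ell$ and none for $\varphi=\varphi_\ell+I_C$.*

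*Proof.* The space $\ker\ell$ is reflexive and infinite-dimensional, so it contains a weakly null sequence of vectors of norm $\frac12$. Let $v(s)$ be the path given by Proposition 3.3. Choose $x_0$ with $\|x_0\|\le\frac12$ and $\langle\ell,x_0\rangle>0$. The path $y(s)=v(s)+e^{-s}x_0$ lies in $C$. It is logarithmic for both functionals, since

$$\varphi_\ell(y(s)/2)-\varphi_\ell(y(s))=\log2.$$

Apply Theorem 3.2 to $\varphi_\ell$. As $V$ takes its values in $C$, inequality (5) excludes solutions of both problems. ∎

**REMARK 3.3** Thus (PM4) cannot be replaced by (PM3) in Theorem 3.1 of GK. This applies both to its version for bounded sets and to its version for coercive operators.

**COROLLARY 3.2** *Let $\varphi_0$ be proper, convex and l.s.c., and let its domain $X$ be a non-closed linear subspace. If $C$ is the closed unit ball, then $\varphi_0+I_C$ has a logarithmic path.*

*Proof.* Take $z\in\overline X\setminus X$ with $\|z\|\le\frac14$. The space $\overline X$ is infinite-dimensional, so there are $v_n\in X\cap C$ with $v_n\rightharpoonup z$ and $\|v_n-z\|\ge\frac14$. The path $v(s)$ of Proposition 3.3 stays in $X\cap C$, and $\varphi_0$ is continuous along it. The points $\frac12(z+v(s))$ lie outside $X$, so the bracket in (3) equals $+\infty$. ∎

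We next determine the threshold in two classes. A prime denotes the right derivative.

**THEOREM 3.3** *Let $q:B\to\mathbb R$ be continuous and concave, with $\{q>0\}$ nonempty and bounded, and put $D=\{q\ge0\}$. Let $b:(0,\infty)\to\mathbb R$ be convex and nonincreasing, with $b(0+)=+\infty$. Set $\varphi=b\circ q$ on $\{q>0\}$ and $\varphi=+\infty$ elsewhere.*

*If every zero of $q$ is a point of continuity of $D$, then $\varphi$ has no logarithmic sequence. Otherwise:*

*(a) $\varphi$ has no logarithmic sequence if and only if $\lim_{t\downarrow0}t|b'(t)|=0$;*

*(b) $\varphi$ has property (E) if and only if $\liminf_{t\downarrow0}t|b'(t)|=0$. When this condition fails, $\varphi$ has a logarithmic path.*

*Proof.* The functional is admissible and $\overline{\operatorname{dom}\varphi}=D$. By Remark 2.1, the limit of a logarithmic sequence is a zero of $q$ that is not a point of continuity of $D$. This proves the first assertion.

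*"Only if" in (a) and (b).* After a translation, $q(0)=0$ and $0$ is not a point of continuity of $D$. Proposition 3.3 gives a path $v(s)\rightharpoonup0$ in $D$ that stays away from $0$.

Choose $d$ with $q(d)>0$. The directional derivative $\gamma=\lim_{t\downarrow0}q(td)/t$ is finite and positive. It is attained by a supergradient of $q$ at $0$: there is $\ell\in B^*$ with $q\le\ell$ on $B$ and $\langle\ell,d\rangle=\gamma$. A small positive multiple $x_0$ of $d$ therefore satisfies

$$a:=q(x_0)>0,\qquad\langle\ell,x_0\rangle\le\tfrac54a.$$

Note that $\langle\ell,v(s)\rangle\ge0$. Put

$$t(s)=e^{-s}+\tfrac4a\langle\ell,v(s)\rangle,\qquad\tau(s)=a\,t(s),\qquad y(s)=(1-t(s))v(s)+t(s)x_0.$$

The function $t$ is continuous, positive and tends to $0$. We consider only $s$ so large that $t(s)\le1$. Then $y(s)\rightharpoonup0$, $\liminf\|y(s)\|>0$, and

$$q(y(s))\ge\tau(s),\qquad q(y(s)/2)\le\tfrac12\langle\ell,y(s)\rangle\le\tfrac34\tau(s).$$

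Consequently, with $\tau=\tau(s)$,

$$\varphi(y(s)/2)-\varphi(y(s))\ge b(\tfrac34\tau)-b(\tau)\ge\tfrac14\tau|b'(\tau)|.$$

If $\liminf_{t\downarrow0} t|b'(t)|>0$, then $y$ is a logarithmic path, and (E) fails by Theorem 3.2. If only the upper limit is positive, we use that $\tau(s)$ takes every small positive value. A suitable sequence $y(s_n)$ is then logarithmic.

*"If" in (a).* Suppose that $(y_n)$ is logarithmic with limit $z$. Since $\varphi(y_n)\to\infty$, we have $t_n=q(y_n)\to0$. By concavity, $q(\frac12(z+y_n))\ge t_n/2$. So the bracket in (3) is at most

$$b(t_n/2)-b(t_n)\le\tfrac{t_n}2\,|b'(t_n/2)|\to0,$$

which is a contradiction.

*"If" in (b).* Choose $t_n\downarrow0$ with $t_n|b'(t_n)|\to0$. Let $b_n=b$ on $[t_n,\infty)$, and let $b_n(t)=b(t_n)+b'(t_n)(t-t_n)$ on $[0,t_n]$. Put $\varphi_n=b_n\circ q$ on $D$ and $\varphi_n=+\infty$ elsewhere. Then $\varphi_n\le\varphi$, and $\varphi_n$ is admissible with closed domain. Given a pseudo-monotone $\mathcal F$, Theorem 3.1 provides a solution $(u_n,F_n)$ of (1) with $\varphi_n$ in place of $\varphi$.

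If $q(u_n)\ge t_n$ for some $n$, then $\varphi_n(u_n)=\varphi(u_n)$, and $u_n$ solves the original problem. Otherwise $\varphi_n(u_n)\ge b(t_n)$ for all $n$. Pass to a subsequence with $u_n\rightharpoonup u\in D$. We obtain

$$\langle F_n,u_n-u\rangle\le\varphi_n(u)-\varphi_n(u_n)\le b_n(0)-b(t_n)=t_n|b'(t_n)|\to0.$$

By (PM2), $\langle F_n,u_n-x\rangle$ is bounded below for each $x$. But for $x\in\operatorname{dom}\varphi$ it is at most $\varphi(x)-b(t_n)$, which tends to $-\infty$. So this alternative cannot occur. ∎

**THEOREM 3.4** *Let $\Xi\subset\mathbb R^N$ be nonempty, bounded and open, and let $1<p<\infty$. Let $j:\mathbb R\to\mathbb R\cup\{+\infty\}$ be convex and l.s.c., with $\overline{\operatorname{dom}j}=[0,1]$. For $\varphi(u)=\int_\Xi j(u)$ on $L^p(\Xi)$ the following are equivalent:*

*(i) $tj'(t)\to0$ as $t\downarrow0$, and $(1-t)j'(t)\to0$ as $t\uparrow1$;*

*(ii) $\varphi$ has no logarithmic sequence;*

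*(iii) $\varphi$ has property (E);*

*(iv) $\varphi$ has no logarithmic path.*

*Proof.* The functional is admissible. Theorems 3.1 and 3.2 give (ii) ⇒ (iii) ⇒ (iv).

*(i) ⇒ (ii).* Put $k(w)=|j'(w)|\min\{w,1-w\}$ for $0<w<1$, and $k(0)=k(1)=0$. By (i), $k$ is bounded and is continuous at $0$ and $1$. Let $x\in[0,1]$, $y\in\operatorname{dom}j$ and $w=\frac12(x+y)$. Since $|w-y|\le\min\{w,1-w\}$, the subgradient inequality at $w$ gives

$$j(w)-j(y)\le k(w).\tag{12}$$

This is trivial if $w\in\{0,1\}$, for then $y=w$.

Let $y_n\in\operatorname{dom}\varphi$ and $y_n\rightharpoonup z$, so that $0\le z\le1$. Put $\Delta_n=j(\frac12(z+y_n))-j(y_n)$ and fix $\epsilon\in(0,\frac12)$. We split $\Xi$ into three parts.

- On $\{\epsilon\le z\le1-\epsilon\}$ the function $j(z)$ is bounded, and $\Delta_n\le\frac12(j(z)-j(y_n))$. By weak lower semicontinuity, the integral of $\Delta_n$ over this set has nonpositive upper limit.
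- On $\{z=0\}\cup\{z=1\}$ the bounds $0\le y_n\le1$ turn weak convergence into convergence in $L^1$. Hence $k(\frac12(z+y_n))\to0$ in measure there. By (12) and the boundedness of $k$, this set also contributes a nonpositive upper limit.
- The remaining set contributes at most its measure times $\sup k$. This bound tends to $0$ with $\epsilon$.

Thus $\limsup\int_\Xi\Delta_n\le0$, and $(y_n)$ is not logarithmic.

*(iv) ⇒ (i).* Suppose that (i) fails. By symmetry we may assume that it fails at $0$. Since $j'$ is bounded above near $0$, there are $c>0$ and $t_n\downarrow0$ in $(0,1)$, $n\ge0$, with $t_nj'(t_n)\le-2c$. Hence $j(t_n/2)-j(t_n)\ge c$.

Split $\Xi$ into measurable sets $A$ and $A'$ of positive measure. Choose an increasing family $A_\theta\subset A$ with $|A_\theta|=\theta|A|$. Let $0<r\le\frac14$. For $s=n+\theta$ with $0\le\theta<1$, define

$$y(s)(\xi)=\begin{cases}t_{n+1},&\xi\in A_\theta,\\ t_n,&\xi\in A\setminus A_\theta,\\ \frac12+r\sin(s\xi_1),&\xi\in A'.\end{cases}$$

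Both $y$ and $\varphi\circ y$ are continuous. Let $z=0$ on $A$ and $z=\frac12$ on $A'$. By the Riemann–Lebesgue lemma, $y(s)\rightharpoonup z$ and $\int_{A'}\sin^2(s\xi_1)\,d\xi\to\frac12|A'|$. In particular, $\liminf\|y(s)-z\|>0$. If $L$ is a Lipschitz constant of $j$ on $[\frac14,\frac34]$, then

$$\varphi\big(\tfrac12(z+y(s))\big)-\varphi(y(s))\ge c|A|-\tfrac12Lr|A'|.$$

For small $r$ this is positive, so $y$ is a logarithmic path. ∎

**REMARK 3.4** Take $j(t)=\nu(\log(e/t))^a$ on $(0,1]$, with $\nu,a>0$, and $j=+\infty$ elsewhere. Then (E) holds exactly when $a<1$, whatever the value of $\nu$. The same threshold applies in Theorem 3.3 to $q(x)=\min\{\langle\ell,x\rangle,1-\|x\|\}$, for $\ell\neq0$ and $\dim B=\infty$.

## 4. Regularization

Let $\varphi$ be admissible and $\mathcal F$ pseudo-monotone. As in GK, the regularizing operator is $\mathcal R=\nabla\|\cdot\|^m$ with $m>1$. It is monotone, continuous, and bounded on bounded sets. The data $(\mathcal F,f,\varphi)$ are replaced by data $(\mathcal F_n,f_n,\varphi_n)$ that satisfy the following assumptions.

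**Assumption 4.1.** For $x\in\operatorname{dom}\varphi$, the Hausdorff distance between $\mathcal F(x)$ and $\mathcal F_n(x)$ is at most $\alpha_n$.

**Assumption 4.2.** $\|f-f_n\|\le\beta_n$.

**Assumption 4.3.** $\operatorname{dom}\varphi_n=\operatorname{dom}\varphi$, and $|\varphi-\varphi_n|\le\gamma_n$ on this set.

**Assumption 4.4.** The errors $\alpha_n,\beta_n,\gamma_n$ and the parameters $\epsilon_n\ge0$ tend to $0$.

Because $\operatorname{dom}\varphi$ is bounded, the assumptions of GK imply these after the errors are multiplied by a constant.

The regularized problem is: find $y_n\in\operatorname{dom}\varphi$ and $\tilde F_n\in\mathcal F_n(y_n)$ such that

$$\langle\tilde F_n+\epsilon_n\mathcal R(y_n)-f_n,x-y_n\rangle\ge\varphi_n(y_n)-\varphi_n(x),\qquad\forall x\in B.\tag{13}$$

Property (R) refers to all sequences of solutions of (13) under Assumptions 4.1–4.4.

If $y_n$ solves (13), choose $F_n\in\mathcal F(y_n)$ with $\|F_n-\tilde F_n\|\le\alpha_n$. Then

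$$\langle F_n-f,y_n-x\rangle+\varphi(y_n)-\varphi(x)\le\eta_n,\qquad\forall x\in\operatorname{dom}\varphi,\tag{14}$$

where

$$\eta_n=\Big(\alpha_n+\beta_n+\epsilon_n\sup_{\operatorname{dom}\varphi}\|\mathcal R\|\Big)\operatorname{diam}(\operatorname{dom}\varphi)+2\gamma_n\to0.$$

**THEOREM 4.1** *Let $\varphi$ be admissible.*

*(a) If $\varphi$ has property (E), $\varphi_n=\varphi$ and $\mathcal F_n$ is pseudo-monotone, then (13) is solvable.*

*(b) If $\varphi$ has a logarithmic path, let $\mathcal F$ be the map $F$ of Theorem 3.2 and let $f=0$. Then, for any data satisfying Assumptions 4.1–4.4, problem (13) has no solution for all large $n$.*

*Proof.* Part (a) holds because $\mathcal F_n+\epsilon_n\mathcal R$ is pseudo-monotone. In part (b), inequality (14) with $x=V(y_n)$ contradicts (5) as soon as $\eta_n\le c$. ∎

**THEOREM 4.2** *For an admissible functional $\varphi$ the following are equivalent:*

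*(i) $\varphi$ has no logarithmic sequence;*

*(ii) $\varphi$ has property (R);*

*(iii) the solution set of (1) is weakly closed for every pseudo-monotone $\mathcal F$ and every $f$.*

*Moreover, suppose that (i) fails, and let $\epsilon_n\ge0$ be any sequence tending to $0$. Then there is a continuous coercive map $F$ of class $(S)_+$ with the following properties, for $\mathcal F=F$ and $f=0$. Problem (1) is solvable. For large $n$, problem (13) with exact data has a solution $u_n$. These solutions converge weakly to a point $z$ with $\varphi(z)=+\infty$.*

*Proof.* Assume (i), and let a subsequence of regularized solutions converge weakly to $u$. By (14), Proposition 3.2 applies to $\mathcal F-f$ for every $x\in\operatorname{dom}\varphi$. Theorem 2.2 then shows that $u$ solves (1), which proves (ii). Taking exact data and $\epsilon_n=0$, and using Theorem 2.1, we see that (ii) implies (iii).

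It remains to prove the last assertion. With $\epsilon_n=0$, it also shows that (iii) implies (i).

*Step 1: points of the graph of $\partial\varphi$.* Let $(y_n)$ be logarithmic with limit $z$, so that $\varphi(z)=+\infty$. Put $w_n=\frac12(z+y_n)\in\overline{\operatorname{dom}\varphi}$. After passing to a subsequence, there are $\delta,c>0$ with

$$\|w_n-z\|\ge2\delta,\qquad\varphi(w_n)\ge\varphi(y_n)+4c,\qquad\|w_n-w_k\|\ge\delta\quad(n\ne k).$$

The last condition can be arranged because $\liminf_k\|w_n-w_k\|\ge\|w_n-z\|$.

As $\lambda\to\infty$, the minimizer of $\varphi+\frac\lambda2\|\cdot-w_n\|^2$ converges strongly to $w_n$. Since $\varphi$ is l.s.c., we can choose $\lambda=\lambda_n$ so that the minimizer $u_n$ satisfies

$$\|u_n-w_n\|\le\frac{\delta}{8n},\qquad\varphi(u_n)\ge\varphi(y_n)+3c.$$

In particular, $u_n\rightharpoonup z$. The optimality condition says that $u_n^*=\lambda_nJ(w_n-u_n)$ belongs to $\partial\varphi(u_n)$. We have $y_n-u_n=(u_n-z)+2(w_n-u_n)$ and $\langle u_n^*,w_n-u_n\rangle\ge0$. Therefore

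$$\langle u_n^*,u_n-z\rangle\le\langle u_n^*,y_n-u_n\rangle\le\varphi(y_n)-\varphi(u_n)\le-3c.$$

*Step 2: the map $F$.* Put $g_n=-u_n^*-\epsilon_n\mathcal R(u_n)$. There is $n_0$ such that $\langle g_n,u_n-z\rangle\ge2c$ for $n\ge n_0$. For these $n$, choose $0<r_n\le\delta/(8n)$ so that $\langle g_n,u-z\rangle\ge c$ on the closed ball $U_n$ with centre $u_n$ and radius $r_n$. These balls are at distance at least $\delta/2$ from one another, and at least $\delta$ from $z$.

Let $\bar u$ be the minimizer of $\varphi+\frac12\|\cdot-z\|^2$. Increase $n_0$ so that none of the balls contains $\bar u$. With $\chi_n(u)=\max\{0,1-\|u-u_n\|/r_n\}$, define

$$F(u)=\Big(1-\sum_{n\ge n_0}\chi_n(u)\Big)J(u-z)+\sum_{n\ge n_0}\chi_n(u)g_n.$$

This map is continuous. It is coercive because it equals $J(\cdot-z)$ outside a bounded set. Since $-F(\bar u)\in\partial\varphi(\bar u)$, the point $\bar u$ solves (1). Since $-F(u_n)-\epsilon_n\mathcal R(u_n)=u_n^*$, the point $u_n$ solves (13) with exact data.

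*Step 3: the class $(S)_+$.* Let $v_k\rightharpoonup v$ and $\limsup\langle F(v_k),v_k-v\rangle\le0$. Again it suffices to find a subsequence converging strongly to $v$. After passing to a subsequence, one of three cases occurs.

- All $v_k$ lie outside the balls. Then $v_k\to v$, because $J$ is of class $(S)_+$.
- We have $v_k\in U_{n_k}$ with $n_k\to\infty$. Then $v=z$ and $\langle F(v_k),v_k-z\rangle\ge\min\{c,\delta^2\}$, which is impossible.
- All $v_k$ lie in one ball $U_n$, and $\chi_n(v_k)$ converges. If the limit is $1$, then $v_k\to u_n=v$. If it is smaller, then $\langle g_n,v_k-v\rangle\to0$ gives $\limsup\langle J(v_k-z),v_k-v\rangle\le0$, and again $v_k\to v$.

Hence $F$ is of class $(S)_+$. ∎

Theorems 3.1, 3.2 and 4.2 prove (2). Combined with Theorems 3.3 and 3.4 and Corollary 3.2, they give the special cases (A), (B) and (C).

**REMARK 4.1** Property (R) implies (E), but the converse fails in every infinite-dimensional reflexive space. Let $t_k=1/k!$. Let $b$ be continuous, constant on $[1,\infty)$, and of slope $-1/t_k$ on $(t_{k+1},t_k)$. Then $b$ is convex and $b(0+)=+\infty$, while $t|b'(t)|$ has lower limit $0$ and upper limit $1$ as $t\downarrow0$. Take the barrier $b\circ q$, with $q$ as in Remark 3.4. For every pseudo-monotone operator, both (1) and its regularizations with exact data are solvable. Nevertheless, for some operator a sequence of regularized solutions converges weakly to a point that is not a solution.

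**REMARK 4.2** Take $\varphi_\ell$ and $C$ from Corollary 3.1, and use the constant constraint map $\mathcal K\equiv\Omega=C$ in GK. The functional $\varphi_\ell$ is continuous as a map into $\mathbb R\cup\{+\infty\}$, and the interior of its domain meets $C$. Thus it meets the hypotheses that GK place on the functional, with their conditions (20) and (31) read for strongly convergent sequences, as in their proofs.

Theorems 4.1(b) and 4.2 above then show that Theorems 4.1 and 4.3 of GK do not extend from maximal monotone to pseudo-monotone operators. They fail already for continuous maps of class $(S)_+$, exact data and a bounded constraint set.

The case $\epsilon_n=0$ of Theorem 4.2 also gives a counterexample to Proposition 3.4 of GK. That proposition asserts weak closedness of the graph of the solution map while assuming only (PM2) and bounded values for the operator, so it needs a further hypothesis.
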